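# Optimal Locally Private Mean Estimation from Few Secret Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ProjUnit algorithm for $\varepsilon$-locally private mean estimation, a client sees only $k$ linear measurements of its unit vector, and the error approaches the optimum as $k$ grows. We ask how many measurements optimal estimation requires. If the measurement directions are kept secret, about $2\varepsilon$ of them give *exactly* the optimal error, and we determine the necessary number to within one for every dimension and every $\varepsilon$. The saving depends on the norm of the input being known. For $k=\kappa\varepsilon$ we find the sharp asymptotic error under every lower bound on the norm. Its ratio to the optimum ranges from $\max\{1,2/\kappa\}$ on the sphere to $(2/\kappa)/(1-e^{-2/\kappa})$ when privacy must hold on the whole ball, and ProjUnit attains the latter value. Finally, a Reed–Muller codebook keeps the saving while reducing the message to $\operatorname{polylog}(d)$ bits.

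## 1 Introduction

In locally private mean estimation, $n$ clients hold unit vectors $v_1,\dots,v_n\in\mathbb R^d$, with $d\ge3$, and a server wants $\mu=\frac1n\sum_i v_i$. We consider one-round protocols with public randomness $\omega$ and independent private coins. For every value of $\omega$, each client's randomizer $\mathcal R$ must be $\varepsilon$-DP:
$$\Pr(\mathcal R(v)\in E)\le e^\varepsilon\Pr(\mathcal R(v')\in E)$$
for all unit vectors $v,v'$ and all events $E$. All protocols in this paper are unbiased, so $\mathbb E\hat\mu=\mu$. The *error* is the supremum of $\mathbb E\|\hat\mu-\mu\|^2$ over unit inputs. Asi, Feldman and Talwar [AFT22] showed that the least error, denoted $\mathsf{OPT}$, is attained by the PrivUnit randomizer of [BDFKR18].

Asi, Feldman, Nelson, Nguyen and Talwar [AFNNT23] introduced ProjUnit to reduce communication and running time. The client draws a random $k\times d$ matrix $W$, privatizes $Wv/\|Wv\|$ in dimension $k$, and reveals $W$. With random rotations, the unbiased version has error $(1+O((\varepsilon+\log k)/k))\mathsf{OPT}$.

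ProjUnit also economizes on a third resource, since it never reads $v$ itself. Say that a client makes *$k$ queries* if it accesses $v$ only through $k$ inner products $\langle a_j,v\rangle$. Each $a_j$ may depend on $\omega$, the private coins and the earlier answers. A protocol is *public* if $\omega$ determines the queries. ProjUnit is public, because its matrices can be included in $\omega$. Queries are the natural cost when $v$ is a gradient accessed through forward passes, each of which gives one directional derivative [BPSWT22, ZLTOH24]. This leads to our question:

> How many linear measurements does a client need to attain the optimal error, and does ProjUnit make the best use of them?

Existing algorithms give partial answers. Repeating PrivHS [DJW18, FT21] takes $O(\lceil\varepsilon\rceil)$ queries and loses a constant factor. Rejection sampling, as used by Feldman and Talwar [FT21], reproduces PrivUnit with a number of queries exponential in $\varepsilon$. The compression schemes of [SCBKT22, ICOWN23] also examine exponentially many candidates. The guarantee for ProjUnit gives error $(1+\eta)\mathsf{OPT}$ with roughly $\varepsilon/\eta$ queries. We know of no earlier study of the query complexity of this problem.

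A related line of work obtains privacy from hidden randomness, for example by subsampling [KLNRS11]. The closest idea is due to Blocki et al. [BBDS12]. They showed that a secret Gaussian projection gives approximate DP in the central model when the singular values of the input are bounded below. A lower bound on the input will be essential here too.

### 1.1 Contributions

**Exact optimality (Section 2).** We define an explicit integer $k_0=k_0(d,\varepsilon)$. A client can sample PrivUnit exactly with $k_0$ non-adaptive queries, and every protocol with error $\mathsf{OPT}$ needs at least $k_0-1$ queries. A public protocol needs all $d$. For $1\ll\varepsilon\ll d$ we have $k_0=(2+o(1))\varepsilon$. For large $d$, the definition evaluates to $k_0=5,19,34$ at $\varepsilon=4,10,16$.

**The full trade-off (Section 3).** The usual reduction from the ball to the sphere adds a coordinate that depends on $\|v\|$, which a few queries cannot determine. We show that the two problems do differ. We compute the asymptotically optimal error when privacy must hold for all norms in $[r,1]$. At $r=0$ ProjUnit is asymptotically optimal, even against secret and adaptive queries. For example, with $2\varepsilon$ queries the best error is about $1.58\,\mathsf{OPT}$ at $r=0$ and $(1+o(1))\mathsf{OPT}$ at $r=1$.

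**Short messages (Section 4).** The exact sampler sends $d$ real numbers, and sending a seed for $W$ instead would disclose the secret. We construct a small codebook in which the client can rotate towards $v$ without revealing the planes of rotation.

| | Error | Queries | Message |
|---|---|---|---|
| Repeated PrivHS [DJW18, FT21] | $O(\mathsf{OPT})$ | $O(\varepsilon)$ | $O(\varepsilon)$ seeds |
| Compressed PrivUnit [FT21] | $(1+\eta)\mathsf{OPT}$ | $O(e^\varepsilon)$ expected | one seed |
| ProjUnit [AFNNT23] | $(1+\eta)\mathsf{OPT}$ | $k=\tilde O(\varepsilon/\eta)$ | $k$ reals and a seed |
| **Section 2** | $\mathsf{OPT}$ | $k_0\approx2\varepsilon$ | $d$ reals |
| **Section 4** | $(1+\eta)\mathsf{OPT}$ | $\max\{2,k_0\}$ | $(\log d)^{O(\log(\varepsilon/\eta))}$ bits |

*Table 1: Error, queries and communication for $\varepsilon\ge2$ and large $d$.*

## 2 Exact optimality from a secret projection

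Let $V$ be uniform on the unit sphere. Let $T$ be its first coordinate and $R_k$ the norm of its first $k$ coordinates, and put $G_k(s)=\Pr(R_k\ge s)$. Define $\gamma=\gamma(d,\varepsilon)\in(0,1)$ and $q$ by
$$(e^\varepsilon-1)\,\mathbb E(T-\gamma)_+=\gamma,\qquad \frac q{1-q}=(e^\varepsilon-1)\Pr(T\ge\gamma).\tag{1}$$
With probability $q$, PrivUnit outputs a uniform point $z$ of the cap $\{\langle z,v\rangle\ge\gamma\}$. Otherwise it outputs a uniform unit vector. The server averages the vectors $z/\gamma$, and $\mathsf{OPT}=(\gamma^{-2}-1)/n$ (see Appendix A).

We define
$$k_0=\min\{k\ge1:\ G_k(\gamma)\ge q\}\le d.$$
This is the least dimension in which a random subspace meets the cap with probability at least $q$. Our algorithm chooses a point of the intersection so that, averaged over the subspace, the point is uniform in the cap.

> **Algorithm 1: Secret projection (client), for $k_0\le k<d$**
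> 1. Draw a uniform $W\in\mathbb R^{k\times d}$ with orthonormal rows. Query $x=Wv$ and set $\rho=\|x\|$.
> 2. If $\rho<\gamma$, return a fresh uniform unit vector. If $\rho\ge\gamma$, do so with probability $1-q/G_k(\gamma)$.
> 3. Let $\psi(\rho)\ge\gamma$ solve $G_1(\psi(\rho))/G_1(\gamma)=G_k(\rho)/G_k(\gamma)$.
> 4. Draw $u$ uniformly from the unit vectors of $\mathbb R^k$ with $\langle u,x\rangle=\psi(\rho)$. Return $z=W^\top u$.

**Theorem 1.** *Let $d\ge3$, $n\ge1$ and $\varepsilon>0$.*

1. *A client can sample the output of PrivUnit exactly with $k_0$ non-adaptive queries.*
2. *Every protocol with error $\mathsf{OPT}$ makes at least $k_0-1$ queries. If it is public, it makes at least $d$.*
3. *For $\varepsilon\ge2$ we have $k_0\le2\varepsilon+O(\sqrt{\varepsilon\log\varepsilon})$, uniformly in $d$.*

*Proof.* **Part 1.** If $k_0=d$, the client reads $v$. Otherwise it runs Algorithm 1.

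The density of $R_k$ is proportional to $s^{k-1}(1-s^2)^{(d-k-2)/2}$. Its ratio to the density of $R_1$ is nondecreasing in $s$. Hence $G_k(\rho)/G_k(\gamma)\ge G_1(\rho)/G_1(\gamma)$ for $\rho\ge\gamma$, which gives $\psi(\rho)\le\rho$. Step 4 is therefore possible for $k\ge2$. For $k=1$ it is possible because $\psi(\rho)=\rho$.

Since $\rho$ has the law of $R_k$, Step 3 is reached with probability $q$. Conditioned on this, $G_k(\rho)/G_k(\gamma)$ is uniform on $[0,1]$. Thus $\langle z,v\rangle=\psi(\rho)$ has the law of $T$ given $T\ge\gamma$. The conditional law of $z$ is also invariant under orthogonal maps fixing $v$. These two facts show that $z$ is uniform in the cap. In the remaining cases $z$ is uniform on the sphere.

**Part 2.** Give a client the input $V$, and let $y$ be the posterior mean of $V$ given $\omega$ and the message. By Lemma A.1, error $\mathsf{OPT}$ forces $\|y\|=\gamma$ almost surely. It also forces the posterior to be the PrivUnit distribution centered at $z=y/\gamma$. In particular, $\Pr(\langle z,V\rangle\ge\gamma)\ge q$. If the client makes $k<d$ queries, Lemma B.2 bounds this probability by $G_{k+1}(\gamma)$. Hence $k+1\ge k_0$.

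Now suppose the protocol is public and $k<d$. Condition on $\omega$ and let $L$ be the span of the queries. The posterior is invariant under reflection in $L$, so $z\in L$. Consider the unit vectors whose projection onto $L$ has norm less than $\gamma$. They have positive measure, and almost every message gives them posterior density $1-q<1$ relative to the uniform prior. This is impossible, because the posteriors average to the prior.

**Part 3.** We may assume $d>2\varepsilon+1$. Lemma B.1 gives $d\gamma^2\le2\varepsilon$, so $1-\gamma^2\ge1/(2\varepsilon+1)$.

Let $p(t)\propto(1-t^2)^{(d-3)/2}$ be the density of $T$. Put $P=\Pr(T\ge\gamma)$ and $m=\mathbb E[T\mid T\ge\gamma]$. Equation (1) gives $\gamma=qm$, and integration gives $Pm=(1-\gamma^2)p(\gamma)/(d-1)$. Since $p$ is nonincreasing on $[0,1]$, we have $m-\gamma\ge P/(2p(\gamma))$. Therefore
$$1-q=\frac{m-\gamma}{m}\ge\frac{q^2(1-\gamma^2)}{2d\gamma^2}\ge\frac{q^2}{4\varepsilon(2\varepsilon+1)}.$$
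Treating $q\le1/2$ and $q>1/2$ separately gives $1-q\ge1/(40\varepsilon^2)$. For $2\varepsilon<k<d$, inequality (7) gives
$$1-G_k(\gamma)\le\Pr(R_k^2\le2\varepsilon/d)\le e^{-(k-2\varepsilon)^2/(4k)}.$$
This is at most $1-q$ once $k\ge2\varepsilon+C\sqrt{\varepsilon\log\varepsilon}$, for an absolute constant $C$. ∎

## 3 The price of not knowing the norm

The privacy of Algorithm 1 relies on the promise $\|v\|=1$. Call a protocol *$r$-robust* if its randomizers are $\varepsilon$-DP on the shell $\{r\le\|v\|\le1\}$. We still require unbiasedness and measure error only on unit inputs. Lower bounds for $r=0$ therefore also apply to unbiased estimation on the ball.

Every public protocol with $k<d$ is $0$-robust, because each vector of the ball gives the same answers as some unit vector.

**Theorem 2.** *Fix $\kappa>0$ and $r\in[0,1]$, and put*
$$s=\max\{r^2,e^{-2/\kappa}\},\qquad \Gamma=1-s+s\Big(\frac2\kappa+\ln s\Big),\qquad c=\min\{1,\Gamma\}.$$
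*Let $\varepsilon\to\infty$ with $k/\varepsilon\to\kappa$ and $d/\varepsilon\to\infty$. Then the infimum of the error over $r$-robust protocols with $k$ queries is*
$$(1+o(1))\,\frac{d}{c\,k\,n},$$
*uniformly in $n$. Non-adaptive queries suffice for the upper bound.*

We prove the two bounds in the subsections below. The extreme values of $r$ give the comparison with ProjUnit.

**Corollary 3.** *In this limit, $\mathsf{OPT}=(1+o(1))d/(2\varepsilon n)$ and $k_0=(2+o(1))\varepsilon$. The least error with $k$ queries, divided by $\mathsf{OPT}$, tends to*
$$\max\Big\{1,\frac2\kappa\Big\}\ \text{ for general protocols},\qquad \frac{2/\kappa}{1-e^{-2/\kappa}}\ \text{ for public or }0\text{-robust protocols}.$$
*The second value is attained by ProjUnit with a random rotation and PrivUnit as its inner randomizer, scaled to be unbiased.*

*Proof.* The inequality $d\gamma^2\le2\varepsilon$ bounds $\mathsf{OPT}$ from below. Theorem 2 with $r=1$ and $\kappa=2$ bounds it from above. So $d\gamma^2=(2+o(1))\varepsilon$. Lemma B.2 applied to Algorithm 1 gives $k_0+1\ge d\gamma^2$, which matches Theorem 1. The two ratios are the cases $r=1$ and $r=0$ of Theorem 2.

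Before scaling, the decoded output of ProjUnit is a unit vector with mean $\gamma(k,\varepsilon)\,\mathbb E[R_k]\,v$. Fix $\delta\in(0,1)$ and $0<c'<1-e^{-2/\kappa}$. In dimension $k$, mix the uniform distribution, with weight $\delta$, and the uniform distribution on the cap with threshold $\sqrt{c'}$. By (6), this randomizer is $\varepsilon$-DP for large $\varepsilon$. Lemma A.1 then gives $\gamma(k,\varepsilon)\ge(1-\delta)\sqrt{c'}$. Since $\mathbb ER_k=(1+o(1))\sqrt{k/d}$, the claim follows. ∎

The second ratio is $1+1/\kappa+O(1/\kappa^2)$. The $\varepsilon/k$ term in the analysis of ProjUnit is therefore unavoidable for public protocols in this regime.

### 3.1 Lower bound

A short vector that is unusually well aligned with the queries gives the same answers as a typical unit vector. We show that a client that is too accurate on unit vectors violates privacy on such short vectors.

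Fix a client and use the notation $K=k+1$, $X$, $y$, $z$, $\tau$ of Lemma B.2. By Lemma A.1, it suffices to prove $\mathbb E\|y\|^2\le(c+o(1))K/d$ uniformly over clients. Lemma B.2 gives $\mathbb E\|y\|^2\le\mathbb E\tau_+^2\le K/d$, which settles the case $c=1$.

Otherwise fix $c'>\Gamma$ and $0<\delta<c'-\Gamma$. Let $\Pr_1$ and $\Pr_s$ refer to the inputs $V$ and $\sqrt s\,V$. We use the same function $z$ of $\omega$ and the message in both experiments. The event
$$A=\Big\{\tau\ge\sqrt{c'K/d},\ \ \|X\|^2\le(1+\delta)K/d\Big\}$$
is determined by $X$, $\omega$ and the coins. By Lemma B.2, the likelihood ratio of these variables on $A$ is
$$\frac{d\Pr_1}{d\Pr_s}=s^{K/2}\left(\frac{1-\|X\|^2}{1-\|X\|^2/s}\right)^{(d-K-2)/2}\le\exp\left(\frac K2\Big(\ln s+(1+\delta)\frac{1-s}s+o(1)\Big)\right).$$

The client is private on the sphere of radius $\sqrt s$. Replacing its input by a fixed point of that sphere changes probabilities by a factor of at most $e^\varepsilon$, and makes $z$ independent of $V$. By Lemma B.1,
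$$\Pr\nolimits_s(A)\le e^\varepsilon\Pr\Big(\sqrt s\,T\ge\sqrt{c'K/d}\Big)\le e^{\varepsilon-c'K/(2s)}.$$
Multiplying the two bounds gives
$$\Pr\nolimits_1(A)\le\exp\Big(\frac K{2s}\big(\Gamma-c'+\delta(1-s)+o(1)\big)\Big)\to0.$$

Under $\Pr_1$ we have $d\|X\|^2/K\to1$ in probability. Hence $\Pr_1(\tau\ge\sqrt{c'K/d})\to0$. Since $|\tau|\le\|X\|$ and $\mathbb E\|X\|^4\le3K^2/d^2$, Cauchy–Schwarz gives $\mathbb E\tau_+^2\le(c'+o(1))K/d$. Letting $c'\downarrow\Gamma$ finishes the proof. ∎

### 3.2 Upper bound

Fix $0<c'<c$ and a small $\delta>0$. The client queries $x=Wv$ as in Algorithm 1. If $x=0$ or $\|x\|^2>(1+\delta)k/d$, it returns a uniform unit vector. Otherwise it does so with probability $\delta$. In the remaining case it returns $z=W^\top u$, where $u$ is uniform on the cap $\{\langle u,x\rangle\ge\sqrt{c'}\|x\|\}$ of the unit sphere in $\mathbb R^k$.

We bound the density that this last branch contributes, relative to the uniform measure. If $u$ were uniform and independent of $W$, then $z$ would be uniform. Given $z$, the row space of $W$ would be $\operatorname{span}(z)\oplus L$, with $L$ a uniform $(k-1)$-dimensional subspace of $z^\perp$. By (6), the contribution at $z$ is therefore at most
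$$2k(1-c')^{-k/2}\cdot\Pr\nolimits_L\Big(\|\mathrm{Proj}_Lv\|^2\le(1-c')(1+\delta)k/d\Big).\tag{2}$$
It vanishes unless $\langle z,v\rangle^2\le(1+\delta)k/d=o(1)$.

If $r^2\le e^{-2/\kappa}$, then $1-c'>e^{-2/\kappa}$. Bounding the probability by one shows that (2) is at most $e^{(1-\Omega(1))\varepsilon}$.

If $r^2>e^{-2/\kappa}$, then $s=r^2$ and $c>1-s$. Take $c'>1-s$, so that $\beta=(1-c')/s<1$, and take $\delta$ with $(1+\delta)\beta<1$. The component of $v$ in $z^\perp$ has squared norm at least $s-o(1)$. By (7), the logarithm of (2) is at most
$$\frac k2\big(-\ln(1-c')+1-\beta+\ln\beta+\delta+o(1)\big)=\frac k2\Big(\frac2\kappa-\frac{\Gamma-c'}s+\delta+o(1)\Big).$$
For small $\delta$ this is again $(1-\Omega(1))\varepsilon$.

In both cases the full output density lies between $\delta$ and $1+e^{(1-\Omega(1))\varepsilon}$ for every input in the shell. The protocol is thus $r$-robust for large $\varepsilon$.

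For unit $v$, symmetry gives $\mathbb Ez=mv$ with $m$ independent of $v$. Concentration of $R_k$ gives $m\ge(1-\delta-o(1))\sqrt{c'k/d}$. Averaging the vectors $z/m$ has error $(m^{-2}-1)/n$. Let $\delta\to0$ and then $c'\uparrow c$. ∎

## 4 Low communication via a Reed–Muller codebook

We return to unit inputs. The next theorem shows that short messages need no additional queries, however close to $\mathsf{OPT}$ the error must be.

**Theorem 4.** *Fix $\varepsilon\ge2$ and $0<\eta<1/2$. For all sufficiently large $d$ there is an unbiased $\varepsilon$-DP protocol with error at most $(1+\eta)\mathsf{OPT}$ in which each client makes at most $\max\{2,k_0\}$ adaptive queries and sends $(\log d)^{O(\log(\varepsilon/\eta))}$ bits.*

The client keeps a vector $z$ and knows $\tau=\langle z,v\rangle$. It queries a new direction, receives $x$, and rotates $z$ in the resulting plane. This can raise $\tau$ to $\sqrt{\tau^2+x^2}$. We first show that a discrete set of angles suffices. We then build a small codebook closed under the required rotations.

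### 4.1 Discrete rotations

Let $g$ be a standard Gaussian and $\chi_k$ the norm of a standard Gaussian vector in $\mathbb R^k$. Define $\bar\gamma,\bar q$ by (1) with $g$ in place of $T$, and put $\Delta=\bar q/\Pr(g\ge\bar\gamma)$. Then
$$1+\Delta/(1-\bar q)=e^\varepsilon.\tag{3}$$
As $d\to\infty$, we have $\sqrt d\,T\to g$ and $\sqrt d\,R_k\to\chi_k$ in law, with bounded second moments. Hence $\sqrt d\,\gamma\to\bar\gamma$ and $q\to\bar q$.

Let $k\ge2$ be least with $\Pr(\chi_k\ge\bar\gamma)\ge\bar q$. By this convergence, $k\le\max\{2,k_0\}=O(\varepsilon)$ for large $d$. For $\varepsilon\ge2$, both $\bar\gamma$ and $\bar q=\bar\gamma/\mathbb E[g\mid g\ge\bar\gamma]$ are bounded below by positive absolute constants.

Let $Q=2^a\ge4$ and $\theta_t=2\pi t/Q$. A *plan* consists of functions $w_{j,t}:\mathbb R^2\to[0,1]$, for $2\le j\le k$ and $t\in\mathbb Z_Q$, with $\sum_tw_{j,t}\le1$. Its *ideal run* uses independent standard Gaussians $\tau_1,x_2,\dots,x_k$. Step $j$ chooses $t$ with probability $w_{j,t}(\tau_{j-1},x_j)$ and sets
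$$\tau_j=\tau_{j-1}\cos\theta_t+x_j\sin\theta_t.$$
With the remaining probability it aborts.

Let $F_j$ be the density of $\tau_j$ on the event of no abort so far, relative to the standard Gaussian measure. Then $F_1=1$, and rotation invariance in the plane gives
$$F_j(\tau)=\mathbb EH_j(\tau,g),\qquad H_j(\tau,x)=\sum_tF_{j-1}(\tau^{(t)})\,w_{j,t}(\tau^{(t)},x^{(t)}),\tag{4}$$
where $\tau^{(t)}=\tau\cos\theta_t-x\sin\theta_t$ and $x^{(t)}=\tau\sin\theta_t+x\cos\theta_t$. In particular $F_j\le Q^{j-1}$. If the plan is Lipschitz, all $F_j$ and $H_j$ are bounded and Lipschitz.

**Proposition 5.** *There is a Lipschitz plan with $Q\le(\varepsilon/\eta)^{O(1)}$ whose final density $F=F_k$ satisfies*
$$F\le(1-\eta)\Delta,\qquad \mathbb EF(g)\le\bar q,\qquad \mathbb E\,gF(g)\ge(1-O(\eta))\bar\gamma.$$

*Proof.* We approximate $F^*=\Delta\mathbf 1_{[\bar\gamma,\infty)}$, which satisfies $\mathbb EF^*(g)=\bar q$ and $\mathbb E\,gF^*(g)=\bar\gamma$. Let $\bar\psi$ be the increasing map that takes the law of $\chi_k$ given $\chi_k\ge\bar\gamma$ to the law of $g$ given $g\ge\bar\gamma$. As in Theorem 1, the monotone density ratio gives $\bar\psi(\rho)\le\rho$.

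In steps $j<k$, choose $t$ to maximize $\tau_j$. In the last step put
$$\rho=(\tau_{k-1}^2+x_k^2)^{1/2},\qquad\tilde\rho=\rho e^U,$$
where $U$ is an independent uniform variable on $[0,h]$ and $h\le1$. Abort if $\tilde\rho<\bar\gamma$, and otherwise abort with probability $1-\bar q/\Pr(\chi_k\ge\bar\gamma)$. If the run continues, choose $t$ so that $\tau_k/\rho$ is as close as possible to $\bar\psi(\tilde\rho)/\tilde\rho$.

Let $\mathbf x=(\tau_1,x_2,\dots,x_k)$ and $D=\mathbf x/\|\mathbf x\|$. The ratio $\rho/\|\mathbf x\|$ lies in $[\cos^k(\pi/Q),1]$ and depends only on $D$. The available values of $\tau_k/\rho$ also depend only on $D$. Hence
$$\tau_k=e^{-U}\xi\,\bar\psi(\tilde\rho),\qquad|\xi-1|\le\frac{\pi\tilde\rho}{Q\bar\gamma},$$
where $\xi$ is a function of $(\tilde\rho,D)$.

We make three changes and bound the cost of each in total variation. Recall that shifting a unimodal density of height $B$ by $b$ costs at most $B|b|$.

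1. Given $(D,U)$, the variable $\ln\tilde\rho$ is $\ln\chi_k$ shifted by at most $h+O(k/Q^2)$. The density of $\ln\chi_k$ is unimodal with height $O(\sqrt k)$. At cost $O(\sqrt k(h+k/Q^2))$, we may take $\tilde\rho\sim\chi_k$ independent of $(D,U)$.
2. Now $U$ is uniform given $(\tilde\rho,D)$. Removing the factor $\xi$ costs $O(\mathbb E\tilde\rho/(Q\bar\gamma h))=O(\sqrt k/(Qh))$.
3. The run now survives with probability $\bar q$, and then $\bar\psi(\tilde\rho)$ has the law of $g$ given $g\ge\bar\gamma$. Its logarithm has a unimodal density of height $O(1+\bar\gamma^2)=O(\varepsilon)$. Removing $e^{-U}$ costs $O(\varepsilon h)$.

After these changes the density is $F^*$. So for any $\zeta\in(0,1/2)$, a suitable $h$ and $Q\le(\varepsilon/\zeta)^{O(1)}$ give $\mathbb E|F(g)-F^*(g)|<\zeta$.

Convolve each $w_{j,t}$ with a narrow Gaussian kernel. This gives a Lipschitz plan, which converges almost everywhere to the original one as the kernel narrows. By (4) and bounded convergence, the strict inequality persists for a narrow enough kernel.

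Finally, accept the last step only with probability $(1-\eta)\min\{1,\Delta/F(\tau_k)\}$. The plan stays Lipschitz, and its density becomes $(1-\eta)\min\{F,\Delta\}$. Truncation at $\Delta$ does not increase the distance to $F^*$, so the mass is at most $(1-\eta)(\bar q+\zeta)$. Since $|\tau_k|\le\|\mathbf x\|$ and $\bar\psi(\rho)\le\rho$, we have $\mathbb E\,g^2(F+F^*)(g)\le2k$. By Cauchy–Schwarz, the first moment is at least $(1-\eta)(\bar\gamma-\sqrt{2k\zeta})$. Take $\zeta=\bar q\eta^2/k$. ∎

### 4.2 The protocol

Choose $N=2^\ell$ with $d^2\le N<2d^2$. Let $\Lambda$ be the additive group of functions $\{0,1\}^\ell\to\mathbb Z_Q$ given by multilinear polynomials of degree less than $a$. An element of $\Lambda$ is described by at most
$$a(\ell+1)^{a-1}=(\log d)^{O(\log(\varepsilon/\eta))}$$
bits. Yet $\Lambda$ contains all $N$ Walsh functions
$$\sigma_A(u)=\prod_{i\in A}(1-2u_i),\qquad A\subseteq[\ell],$$
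because their coefficients of degree at least $a$ are divisible by $Q$. This fact is familiar from phase polynomials of quantum circuits [AM19]. The use of a Reed–Muller code as a small state space with many local moves comes from the short code of [BGHMRS15].

For $u\in\{0,1\}^\ell$, let $b_u\in\mathbb C^d$ be independent vectors whose real and imaginary parts are independent standard Gaussian vectors. The codewords are
$$z_p=N^{-1/2}\operatorname{Re}\sum_ue^{2\pi ip(u)/Q}\,b_u,\qquad p\in\Lambda.$$
Write $z_{p,A}=z_{p+(Q/4)\sigma_A}$. Since $e^{i\theta\sigma}=\cos\theta+i\sigma\sin\theta$ for $\sigma=\pm1$,
$$z_{p+t\sigma_A}=z_p\cos\theta_t+z_{p,A}\sin\theta_t.\tag{5}$$
For fixed $p$, orthogonality of the Walsh functions shows that the $N$ vectors $z_{p,A}$ are independent standard Gaussians in $\mathbb R^d$.

Call the codebook *good* if, for every $p$ and every halfspace, the fraction of the vectors $z_{p,A}$ in the halfspace is within $d^{-1/4}$ of its Gaussian measure. For $N$ independent points in $\mathbb R^d$, the Vapnik–Chervonenkis inequality [DGL96, Theorem 12.5] bounds the probability of a deviation larger than $\delta$ on some halfspace by $8(N+1)^{d+1}e^{-N\delta^2/32}$. A union bound over $\Lambda$ shows that the codebook is good with probability $1-o(1)$.

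The public randomness gives each client an independent codebook conditioned on being good. This distribution is invariant under orthogonal maps of $\mathbb R^d$.

> **Algorithm 2: Secret rotations (client)**
> 1. Draw $p_1$ uniformly from $\Lambda$ and query $\tau_1=\langle z_{p_1},v\rangle$.
> 2. For $j=2,\dots,k$, draw a uniform $A\subseteq[\ell]$ and query $x_j=\langle z_{p_{j-1},A},v\rangle$. Apply step $j$ of the plan from Proposition 5. If it chooses $t$, set $p_j=p_{j-1}+t\sigma_A$.
> 3. Send $p_k$. If the plan aborted, send a fresh uniform element of $\Lambda$.

By (5), we have $\tau_j=\langle z_{p_j},v\rangle$ throughout the run.

*Proof of Theorem 4.* The bounds on queries and communication were shown above. In what follows, $d\to\infty$ with the plan fixed.

*Privacy.* Fix a good codebook and a unit vector $v$. Put $\tau(p)=\langle z_p,v\rangle$ and $x(p,A)=\langle z_{p,A},v\rangle$. Let $f_j$ be the density of $p_j$ on the event of no abort so far, relative to the uniform measure on $\Lambda$. We claim that
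$$f_j(p)=F_j(\tau(p))+o(1),$$
uniformly in $p$, $v$ and the good codebook.

The claim is exact for $j=1$. For $j>1$, define $(\tau^{(t)},x^{(t)})$ from $(\tau(p),x(p,A))$ as in (4). By (5), these are the values the client sees at $p-t\sigma_A$ when it draws $A$. The induction hypothesis gives
$$f_j(p)=\mathbb E_A\sum_tf_{j-1}(p-t\sigma_A)\,w_{j,t}(\tau^{(t)},x^{(t)})=\mathbb E_AH_j(\tau(p),x(p,A))+o(1).$$
By goodness, the distribution function of $x(p,A)$ over a random $A$ is within $d^{-1/4}$ of the Gaussian one. The functions $H_j(\tau,\cdot)$ are uniformly bounded and uniformly Lipschitz. So the last average is $F_j(\tau(p))+o(1)$, which proves the claim.

For uniform $p$, the element $p+(Q/4)\sigma_A$ is also uniform. The law of $\tau(p)$ is therefore within the same distance of the Gaussian law. Hence the abort probability is $\alpha+o(1)$, where $\alpha=1-\mathbb EF(g)\ge1-\bar q$. The message has density $\alpha+F(\tau(p))+o(1)$. The ratio of any two such values is at most
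$$1+(1-\eta)\frac{\Delta}{1-\bar q}+o(1),$$
which by (3) is less than $e^\varepsilon$ for large $d$.

*Accuracy.* Let $Z$ be the codeword named by the message. Orthogonal invariance gives $\mathbb EZ=mv$, with $m$ independent of $v$. Before conditioning on goodness, each $z_p$ is a standard Gaussian vector, and the conditioning removes probability $o(1)$. The formula for the message density, which is bounded independently of $d$, therefore gives
$$m=\mathbb E\,gF(g)+o(1),\qquad\mathbb E\|Z\|^2=(1+o(1))d.$$
The server averages the independent unbiased vectors $Z/m$. By Proposition 5, for small $\eta$ its error is at most $(1+O(\eta))d/(n\bar\gamma^2)=(1+O(\eta))\mathsf{OPT}$. Dividing $\eta$ by a constant completes the proof. ∎

**Remark.** Theorem 4 concerns queries and bits. Evaluating a codeword takes time polynomial in $d$, far more than the running time of fast ProjUnit. We do not know whether $(2+o(1))\varepsilon$ queries can be combined with $\operatorname{poly}(\varepsilon/\eta)\log d$ bits, or whether the adaptivity in Algorithm 2 is necessary.

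## A Details of PrivUnit

Relative to the uniform measure, PrivUnit has density $f(\langle z,v\rangle)$, where
$$f(t)=(1-q)\big(1+(e^\varepsilon-1)\mathbf 1\{t\ge\gamma\}\big).$$
It is therefore $\varepsilon$-DP. Equation (1) says that $\mathbb E(T-\gamma)f(T)=0$. Hence $\mathbb Ez=\gamma v$, and the error is $(\gamma^{-2}-1)/n$. The next lemma recovers the optimality theorem of [AFT22] in the form we need, including the equality case.

**Lemma A.1.** *Give the clients independent uniform inputs $V_i$. Let $y_i$ be the conditional mean of $V_i$ given $\omega$ and the $i$-th message. Then $\|y_i\|\le\gamma$ almost surely, and equality forces the posterior density to be $f(\langle y_i/\gamma,\cdot\rangle)$. The error of the protocol is at least*
$$\Big(\sum_i\mathbb E\|y_i\|^2\Big)^{-1}-\frac1n.$$

*Proof.* By privacy and Bayes' rule, the posterior density $\phi$ satisfies $b\le\phi\le e^\varepsilon b$ almost everywhere, for some $b>0$ that depends on $\omega$ and the message. For a unit vector $z$ we have, pointwise,
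$$(\langle z,v\rangle-\gamma)\,\phi(v)\le\frac b{1-q}\,(\langle z,v\rangle-\gamma)\,f(\langle z,v\rangle).$$
The right side integrates to zero, so $\langle z,y_i\rangle\le\gamma$. Equality forces $\phi$ to be proportional to $f(\langle z,\cdot\rangle)$, and hence equal to it.

Given $\omega$, the pairs of input and message are independent across clients, and the $y_i$ are independent with mean zero. Unbiasedness and Cauchy–Schwarz give
$$\frac1n=\mathbb E\|\mu\|^2=\mathbb E\langle\hat\mu,\mu\rangle=\frac1n\,\mathbb E\Big\langle\hat\mu,\sum_iy_i\Big\rangle\le\frac1n\Big(\mathbb E\|\hat\mu\|^2\sum_i\mathbb E\|y_i\|^2\Big)^{1/2}.$$
Finally, $\mathbb E\|\hat\mu-\mu\|^2=\mathbb E\|\hat\mu\|^2-1/n$. ∎

## B Helper lemmas

**Lemma B.1.** *We have $d\gamma^2\le2\varepsilon$, and for $0\le t<1$,*
$$\frac1{2d}(1-t^2)^{d/2}\le\Pr(T\ge t)\le e^{-dt^2/2}.\tag{6}$$
*Moreover, $\mathbb ER_k^2=k/d$ and $\operatorname{Var}(R_k^2)\le2k/d^2$. For $k<d$ and $0<\beta<1$,*
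$$\Pr(R_k^2\le\beta k/d)\le e^{\frac k2(1-\beta+\ln\beta)}\le e^{-k(1-\beta)^2/4}.\tag{7}$$

*Proof.* The even moments of $T$ are at most those of $\mathcal N(0,1/d)$, so $\mathbb Ee^{\lambda T}\le e^{\lambda^2/(2d)}$. This gives the upper bound in (6). With Jensen's inequality and $f\le e^\varepsilon$, it also gives
$$e^{\lambda\gamma}\le\mathbb Ef(T)e^{\lambda T}\le e^{\varepsilon+\lambda^2/(2d)}.$$
Taking $\lambda=d\gamma$ yields $d\gamma^2\le2\varepsilon$.

The density $p$ of $T$ is largest at zero, so $p(0)\ge1/2$. The lower bound in (6) follows from
$$\Pr(T\ge t)\ge\mathbb E[T\mathbf 1\{T\ge t\}]=\frac{p(0)(1-t^2)^{(d-1)/2}}{d-1}.$$
The moments of $R_k^2$ are those of $\mathrm{Beta}(k/2,(d-k)/2)$. The first inequality in (7) is [DG03, Lemma 2.2], and the second follows by expanding the logarithm. ∎

The last lemma is the standard observation that adaptivity does not help against a rotation-invariant input.

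**Lemma B.2.** *Consider a client with $k<d$ queries, and put $K=k+1$. Let $y$ be its posterior mean as in Lemma A.1. Let $z=y/\|y\|$, or a fixed unit vector if $y=0$, regarded as a function of $\omega$ and the message. Run the client on $v=\sqrt s\,V$ with $0<s\le1$, and put $\tau=\langle z,v\rangle$.*

*There is a vector $X\in\mathbb R^K$, independent of $\omega$ and the coins, that is distributed as the first $K$ coordinates of $\sqrt s\,V$. The variable $\tau$ is a function of $X$, $\omega$ and the coins, this function does not depend on $s$, and $|\tau|\le\|X\|$. For $s=1$,*
$$\mathbb E\|y\|^2\le\mathbb E\tau_+^2\le K/d.$$

*Proof.* Append $z$ as a last query. Orthonormalize the queries as they are made, using a new orthogonal direction whenever a query is redundant. Let $X$ be the answers to the orthonormal queries. Together with $\omega$ and the coins, they determine the original answers. Also $|\tau|\le\|X\|$, because $z$ lies in the span of the queries.

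Fix $\omega$ and the coins. By induction on $j$, given the first $j$ answers, the component of $v$ orthogonal to the first $j$ queries is uniform on the sphere of squared radius $s-X_1^2-\dots-X_j^2$. The conditional law of the next answer therefore does not depend on the strategy. This gives the stated law of $X$ and its independence.

For $s=1$, the number $\|y\|$ is the conditional mean of $\tau$ given $\omega$ and the message. Jensen's inequality and $\mathbb E\|X\|^2=K/d$ give the last claim. ∎
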